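# Ordered Observations of Hammerstein Systems: An All-or-Nothing Noise Threshold

Claude

*Autonomous unpublished manuscript*

Abstract—**The $n$ input-output pairs of a Hammerstein system are sorted by the input, and their time indexes are discarded. We determine how much of their dependence survives. The input is i.i.d., and the internal signal is bounded and has a bounded density. The dynamics is stable and rational, of order at least two, with algebraically independent coefficients, as almost all coefficients are. The i.i.d. noise $\sigma_nZ_t$ has finite entropy and fourth moment, and $n\sigma_n$ has a positive finite limit. Up to $o(n)$, ordering removes either all the dependence or $\log n!$ nats of it, whichever is less. The two cases meet at $\sigma_n=e^{1+h(\xi)-h(Z)}/n$, where $h$ is entropy and $\xi$ is the response to past inputs. Above this level, no algorithm finds the predecessors in time of more than a vanishing fraction of pairs. Below it, almost all predecessors are found. For a finite impulse response, a smooth characteristic with nonvanishing derivative, and a known noise distribution, this is possible even if both subsystems are unknown. The impulse response, and the characteristic at a random input, are then recovered with error $O_P(1/n)$.**

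## I. Introduction

A Hammerstein system is a memoryless nonlinearity followed by linear dynamics. Nonparametric algorithms usually recover its characteristic as a regression of the output on the current input, and treat the response to past inputs as additional noise, see Greblicki and Pawlak [9]. Greblicki and Pawlak [8] and Greblicki [7] computed such estimates from pairs sorted by the input. The analysis in [7] rests on the observation that ordering nearly decorrelates the additional noise, and it yields the rates known for memoryless systems.

Correlation is only a part of dependence, and two questions remain. How much dependence does ordering really remove? When can the operation be undone, so that the dynamics stops acting as noise?

Neumann [19] coupled weakly dependent samples with independent ones. De Bernardini *et al.* [2] compared unordered samples of a Markov chain with i.i.d. samples, assuming a transition density between two positive constants. Han and Niles-Weed [10] treated randomly permuted independent observations. We examine the point at which such an approximation breaks down. There the transition density is of order $n$.

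Huang and Schneider [11] proposed algorithms for learning linear dynamics from unordered states. In shuffled regression, see Pananjady *et al.* [20] and Gong *et al.* [6], the pairs themselves are broken, while ours are intact. Sharp thresholds for a hidden Hamiltonian cycle and a hidden matching are due to Bagaria *et al.* [1] and Ding *et al.* [4]. All-or-nothing transitions were found by Reeves *et al.* [21] in sparse regression and by Mossel *et al.* [17] for planted subgraphs. Closest to our result is the threshold $e/n$ for tight Hamiltonian cycles in random hypergraphs, due to Dudek and Frieze [5] and Narayanan and Schacht [18]. These graph models have independent edges. Here all $n!$ candidate orders are tested against the same $2n$ numbers, and two candidates already impose $2n$ constraints on them.

Under the restrictions of Section II, we show that ordering removes, up to $o(n)$, as much dependence as the loss of a permutation possibly can. We find the critical noise level with its constant, and prove that the recoverable fraction of predecessors jumps there from zero to one (Theorem 5.1). Below that level, an unknown system with finite memory and a smooth monotone characteristic is identified from ordered observations with error $O_P(1/n)$ (Theorem 6.1). Regression estimates, for which the dynamics is noise, do not get below $n^{-1/2}$.

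The proof counts the orders which fit the data. Counting is easy at a resolution much coarser than $1/n$. Arithmetic and combinatorial arguments allow us to change the resolution at a negligible cost.

## II. Identification Problem

The system starts at rest and is described by

$$W_t=m(U_t),\qquad Y_t=W_t+\xi_t+\sigma Z_t,\qquad \xi_t=\sum_{k=1}^{t-1}\lambda_kW_{t-k}, \tag{2.1}$$

$t=1,\dots,n$. The direct gain is absorbed in $m$. The real inputs $U_t$ are i.i.d., and

$$W_t\text{ is bounded and has a bounded density }p. \tag{2.2}$$

The dynamics is rational,

$$\Lambda(z)=\sum_{k\ge1}\lambda_kz^k=\frac{b(z)}{a(z)}=\frac{b_1z+\dots+b_dz^d}{1+a_1z+\dots+a_{d'}z^{d'}},\qquad 0\le d'\le d,$$

and $a$ has no zero in $|z|\le1$. Denoting by $\theta$ the vector of the $d+d'$ coefficients, we assume that

$$d\ge2,\text{ and no nonzero integer polynomial vanishes at }\theta. \tag{2.3}$$

Lebesgue-almost every $\theta$ has the latter property. The case $d'=d$ covers almost every stable state space model of dimension $d$, while $d'=0$ gives a finite impulse response.

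The $Z_t$'s are i.i.d. and independent of the input. With $h$ denoting differential entropy,

$$EZ^4<\infty,\qquad h(Z)\text{ is finite}. \tag{2.4}$$

Let $\xi=\sum_{k\ge1}\lambda_kW_k$. The noise level $\sigma=\sigma_n$ satisfies

$$n\sigma_ne^{h(Z)-h(\xi)}\to c,\qquad 0<c<\infty. \tag{2.5}$$

We observe only $O_n$, the list of pairs $(U_t,Y_t)$ sorted by the input. Ties have zero probability by (2.2).

Put $R_t=Y_t-W_t$, and let $\bar R$ be $R_t$ at a uniformly chosen time. Since $U_t$ is independent of $R_t$, a randomly chosen pair is distributed as in the *memoryless system* $Y=m(U)+\bar R$ with independent noise. We measure dependence by the Kullback–Leibler divergence from $n$ independent observations of that system. Before ordering, it equals

$$I_n=n[h(\bar R)-h(\sigma Z)].$$

Let $D_n$ be the divergence after ordering, and let $H_n$ be the conditional entropy of the time order given $O_n$. In the memoryless system all orders are equally likely. The chain rule and Lemma C3 therefore give

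$$D_n=I_n-\log n!+H_n=H_n-n\log(c/e)+o(n). \tag{2.6}$$

In particular, $D_n\ge\max(I_n-\log n!,0)$.

## III. Identification Algorithms

For the purpose of analysis, we label pairs with their true times. An *order* is a permutation $\rho$ which reads them in the sequence $\rho(1),\dots,\rho(n)$. Its delay matrix $\Pi$ is defined by $(\Pi w)_{\rho(t)}=w_{\rho(t-1)}$ and $(\Pi w)_{\rho(1)}=0$. The delay matrix of the true order is $S$. The set of pairs with correct predecessors is

$$F(\rho)=\{i:\rho\text{ reads }i\text{ immediately after }i-1\}.$$

A *trial model* consists of a characteristic $\tilde m$ and an impulse response $\tilde\lambda$ with transfer function $\tilde\Lambda$. Together with $\rho$, it produces the residual vector

$$x=Y-\tilde m(U)-\tilde\Lambda(\Pi)\tilde m(U). \tag{3.1}$$

Scalar functions act on vectors coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

For a sequence $z_1,\dots,z_n$, a random variable $X$, and a set $I$ of indexes, let

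$$\Delta_I(z;X)=\sup_\varphi\Big|\sum_{t\in I}[\varphi(z_t)-E\varphi(X)]\Big|,$$

where $\varphi$ runs over 1-Lipschitz functions. Thus $\Delta_I/|I|$ is a Wasserstein distance.

We take $X=Z$ or $X=\xi$. By the ergodic theorem, for every $\gamma>0$ we can fix a block length $K$ such that $E\Delta_{\{1,\dots,K\}}\le\gamma K/2$ for the corresponding stationary process. Split $\{1,\dots,n\}$ into consecutive blocks of that length, the last possibly shorter. We call $z$ *$\gamma$-typical for $X$* if

$$\|z\|^2\le n(EX^2+1),\qquad \sum_{\text{blocks }I}\Delta_I(z;X)\le\gamma n. \tag{3.2}$$

An order is *$\gamma$-admissible* for a trial model if $(x_{\rho(t)}/\sigma)_{t\le n}$ is $\gamma$-typical for $Z$. This can be checked from $O_n$ for any arrangement of the pairs.

*Algorithm 1* is for a known system. It draws an order from the conditional distribution of the time order given $O_n$.

*Algorithm 2* is for an unknown system with $d'=0$ and inputs in $[-1,1]$. It uses $d$, $\sigma$, the distribution of $Z$, and the constants $C_0$ and $\mu\in(0,1]$ of the class

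$$\tilde m(0)=0,\quad |\tilde m'|\le C_0,\quad |\tilde m'(u)-\tilde m'(u')|\le C_0|u-u'|^\mu,\quad \max_{k\le d}|\tilde\lambda_k|\le C_0. \tag{3.3}$$

In the uniform norm, the class has an $r$-net with $\exp O(r^{-1/(1+\mu)})$ elements, see Kolmogorov and Tikhomirov [13]. We take $r=\sigma/\log n$, which gives $e^{o(n)}$ trial models. The algorithm has two steps.

1. Drive each model, without noise, by i.i.d. inputs from the empirical input distribution. Retain it if the stationary distribution of its input-output pair is within Wasserstein distance $1/\log n$ of the empirical distribution of the observed pairs.
2. Select a retained model $(\hat m,\hat\lambda)$ and an order $\hat\rho$ which is $\gamma$-admissible for it for $\gamma=1,1/2,\dots,1/j$, with $j\le n$ as large as possible. If there is no such choice, the result is arbitrary.

## IV. Counting Admissible Orders

The following lemma is the core of the paper. Let $\lambda^*=\lambda$. If $d'=0$, we also allow $\lambda^*$ to be obtained from $\lambda_1,\dots,\lambda_d$ by a permutation and changes of sign.

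A trial model is *$\zeta$-close to $\lambda^*$* if $\sum_k|\tilde\lambda_k-\lambda_k^*|\le\zeta$ and $\tilde m=\chi\circ m$, where $\chi(w)-w$ is bounded by $\zeta$ and is $\zeta$-Lipschitz on the real line. Denote

$$f(\beta)=\beta\log(c\beta/e),\qquad f(0)=0.$$

*Lemma 4.1:* Let (2.2)–(2.5) hold and let $\varepsilon>0$. There exist $\zeta>0$, a reciprocal $\gamma$ of a positive integer, and events $\Omega_n$ of probability $1-O(1/n)$ with the following property. For a nonrandom trial model $\zeta$-close to $\lambda^*$, let $\mathcal N_j$ be the number of $\gamma$-admissible orders with $|F(\rho)|=n-j$. Then, for large $n$, uniformly in the model and in $j$,

$$E\{1_{\Omega_n}\mathcal N_j\}\le e^{nf(j/n)+\varepsilon n}\qquad\text{if }\lambda^*=\lambda, \tag{4.1}$$

$$E\{1_{\Omega_n}\mathcal N_j\}\le e^{nf(1)+\varepsilon n}\qquad\text{if }\lambda^*\ne\lambda. \tag{4.2}$$

*Proof:* In this proof, $C$ depends only on the system and the noise distribution. It suffices to take $\varepsilon<1$ and obtain the bounds with $C\varepsilon$ in place of $\varepsilon$.

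By Lemma C1, there are densities $q$ and $e^{-g}$ and a number $\ell\ge1$ such that $\log q$ and $g$ are $\ell$-Lipschitz and

$$E\log\frac{p(W)}{q(W)}\le\varepsilon,\qquad Eg(Z)\le h(Z)+\varepsilon.$$

Write $q_n(w)=\prod_tq(w_t)$. The other parameters are chosen in the following sequence, each depending on the earlier ones:

- a small cell width $L$;
- a bin width $v$ dividing $L$, such that $nv$ tends to a large constant;
- a scale $s$, with $ns$ a constant so large that $v\le\varepsilon s$ and $\sigma\le\varepsilon s$;
- small constants $\gamma$, $\eta$, $\delta$, $\zeta_0$, and $\zeta$.

Let $\Omega_n$ be the event that $(Z_t)$ and $(R_t)$ are $\gamma$-typical for $Z$ and $\xi$, respectively, and that $\prod_tp(W_t)\le e^{2\varepsilon n}q_n(W)$. If $\lambda^*\ne\lambda$, we also require that at most $\eta n$ indexes $i>d$ satisfy

$$\Big|\sum_k(\lambda_k-\lambda^*_k)W_{i-k}\Big|\le\zeta_0. \tag{4.3}$$

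Lemma C2 and Chebyshev's inequality give $P(\Omega_n)=1-O(1/n)$.

We condition on the noise and regard $Y$ and $x$ as functions of the value $w\in\mathbb R^n$ of $W$. Then

$$x(w)=\sigma Z+Mw+\Psi(w),\qquad M=\Lambda(S)-\Lambda^*(\Pi), \tag{4.4}$$

where $\Psi$ is $C\zeta$-Lipschitz.

*Step 1. Irregular orders.* If $\lambda^*$ leaves the lags in place, call $\rho$ *regular* when $F(\rho)$ is a union of at most $\eta n$ intervals and

$$\operatorname{rank}M\ge n-|F(\rho)|-\eta n.$$

If the lags are permuted, call $\rho$ regular when $\operatorname{rank}M\ge n-\eta n$.

By Lemma B1, there are at most $e^{O(n)}n^{r-\eta'n}$ irregular orders with $\operatorname{rank}M=r$, for some $0<\eta'\le\eta$. By Lemma A2, we can choose $\delta$ so that every $M$ has at least $\operatorname{rank}M-\eta'n/2$ singular values not smaller than $\delta$.

On each translate of the corresponding right singular subspace,

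$$\|x(w)-x(w')\|\ge(\delta/2)\|w-w'\|.$$

Admissibility implies $\|x\|\le C\sigma\sqrt n$. On each translate, it therefore confines $w$ to a ball of radius $C\sigma\sqrt n/\delta$. The vector $W$ has norm at most $C\sqrt n$ and density at most $C^n$. A ball of radius $\sqrt n$ in dimension at most $n$ has volume at most $C^n$. Hence an order of rank $r$ is admissible with probability at most $e^{O(n)}n^{-r+\eta'n/2}$. Irregular orders thus contribute at most $e^{O(n)}n^{-\eta'n/2}$, which is negligible.

For a regular order, put $F_0=F(\rho)$ if $\lambda^*=\lambda$, and $F_0=\emptyset$ otherwise. Let $N=\{d+1,\dots,n\}\setminus F_0$, and let $M_N$ consist of the rows of $M$ indexed by $N$. We claim that we may assume that

$$M_N\text{ has at least }|N|-C\eta n\text{ singular values not smaller than }\delta. \tag{4.5}$$

Let $\lambda^*=\lambda$. On an interval of $F_0$, after its first $d$ points, the sequences $\Lambda(S)w$ and $\Lambda(\Pi)w$ obey the same difference equation. Their difference obeys the homogeneous one, so the rows of $M$ on that interval have rank at most $d$. All rows outside $N$ then have rank at most $d\eta n+d$, and interlacing gives (4.5).

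For permuted lags, (4.5) is immediate. Suppose, finally, that only signs are changed. If $i,\dots,i-d+1\in F(\rho)$, then

$$x_i=\sigma Z_i+\sum_k(\lambda_k-\lambda_k^*)W_{i-k}+O(\zeta).$$

On $\Omega_n$, admissibility gives $\|x\|+\sigma\|Z\|=o(1)$, so such an $i$ satisfies (4.3). Only orders with $|F(\rho)|\le(d+1)\eta n$ can therefore contribute, and they satisfy (4.5).

Both $N$ and $\rho^{-1}(N)$ are unions of at most $2\eta n$ intervals. By Lemma C2, on $\Omega_n$ an admissible order has

$$\Delta_N(R;\xi)\le2\gamma n,\qquad \sum_{i\in N}g(x_i/\sigma)\le|N|h(Z)+2\varepsilon n. \tag{4.6}$$

*Step 2. Change of resolution.* Put

$$y(w)=Y-\chi(w)=\Lambda(S)w+\sigma Z+w-\chi(w),$$

$$\mathcal B=\{w:\Delta_N(y(w);\xi)\le3\gamma n\}.$$

Let $\kappa$ be the centered normal density on $\mathbb R^N$ with covariance $s^2I$. We show that

$$P\{\Omega_n,\ \rho\text{ admissible}\mid Z\}\le e^{C\varepsilon n}\big(\sigma e^{h(Z)}\big)^{|N|}\int_{\mathcal B}q_n(w)\kappa(x_N(w))\,dw. \tag{4.7}$$

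Let $\mathcal A$ be the set of $w$ for which the event on the left occurs. Its probability is at most $e^{2\varepsilon n}\int_{\mathcal A}q_n$.

By (4.5), there are a subspace $V\subset\mathbb R^N$ of codimension $k\le C\eta n$ and a linear map $J:V\to\mathbb R^n$ with $M_NJu=u$ and $\|J\|\le1/\delta$. Take $w\in\mathcal A$ and $u\in V$ with $\|u\|\le2s\sqrt n$, and put $w'=w+Ju$.

The sum $\sum_t|w'_t-w_t|$ is at most $2sn/\delta=O(1)$. Hence $q_n(w)\le O(1)q_n(w')$ and, by (4.6), $w'\in\mathcal B$. For $\zeta$ small, (4.4) gives

$$\|x_N(w')-x_N(w)-u\|\le C\zeta s\sqrt n/\delta\le\varepsilon\sigma\sqrt n/\ell.$$

This has two consequences. First, $\|x_N(w')-u\|\le C\varepsilon s\sqrt n$, and so $\kappa(u)\le e^{C\varepsilon n}\kappa(x_N(w'))$. Second, by (4.6), the vector $(x_N(w')-u)/\sigma$ belongs to

$$\mathcal T=\Big\{z\in\mathbb R^N:\sum_ig(z_i)\le|N|h(Z)+3\varepsilon n\Big\}.$$

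The integral of $\kappa(u)$ over our range of $u$ is at least $\frac12(2\pi s^2)^{-k/2}$. Integrating over $w$ and $u$, and passing from $w$ to $w'$, we get

$$\int_{\mathcal A}q_n\le e^{C\varepsilon n}(2\pi s^2)^{k/2}\sigma^{|N|-k}\,\omega_0\int_{\mathcal B}q_n(w')\kappa(x_N(w'))\,dw',$$

where $\omega_0$ is the supremum of the volumes of sections of $\mathcal T$ parallel to $V$.

Thicken a section by a unit cube in $V^\perp$. This changes $\sum_ig(z_i)$ by at most $\ell\sqrt{nk}\le\varepsilon n$. Since $\int e^{-g}=1$, the set $\{\sum_ig(z_i)\le t\}$ has volume at most $e^t$. Hence $\omega_0\le e^{|N|h(Z)+4\varepsilon n}$. The ratio $s/\sigma$ has a finite limit fixed before $\eta$, so $(\sqrt{2\pi}s/\sigma)^k\le e^{\varepsilon n}$. This proves (4.7).

*Step 3. Summation over orders.* Fix $F_0$ and $w$. Split the line into bins of width $v$, and let $n_k$ count the indexes $i\in N$ with $y_i$ in the $k$th bin. We have $x_i=y_i-\hat y_i$, where the prediction $\hat y_i$ depends only on the part of the order preceding $i$.

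An order with $F(\rho)\supseteq F_0$ is determined by the sequence in which it reads the indexes outside $F_0$. Fix the places in this sequence of those among them which do not exceed $d$. Fix also the succession of the members of each bin. There are at most $n^d\prod_kn_k!$ such choices. After that, the order is determined by the sequence of bins visited, and each prediction by the bins visited earlier.

For the one-dimensional normal density $\kappa_1$ with variance $s^2$, and any $\hat y$,

$$\sum_k\ \sup_{y\in\text{bin }k}\kappa_1(y-\hat y)\le\frac1v+\frac1s\le\frac{e^\varepsilon}v.$$

Summing over the bins visited, from the last to the first, we obtain

$$\sum_{\rho:F(\rho)\supseteq F_0}\kappa(x_N(w))\le n^d(e^\varepsilon/v)^{|N|}\prod_kn_k!. \tag{4.8}$$

*Step 4. Bin counts.* We show that

$$\int_{\mathcal B}q_n(w)\prod_kn_k!\,dw\le e^{C\varepsilon n}|N|!\big(ve^{-h(\xi)}\big)^{|N|}. \tag{4.9}$$

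The polynomial $b$ has no zero on the unit circle. Otherwise $b(z)/z$ would share a zero with its reversed polynomial, and their resultant would vanish, contrary to (2.3).

Let $S_\circ$ be the cyclic delay and $T=b(S_\circ)a(S)^{-1}$. Then $\|T^{-1}\|\le C$, and $T$ agrees with $\Lambda(S)$ in all rows $i>d$. The map $w\mapsto Tw+\sigma Z+w-\chi(w)$ is a bi-Lipschitz bijection, and its Jacobian is within the factor $e^{C\zeta n}$ of $|\det T|$.

Consequently, if $w$ has density $q_n$, the density of $y_N$ varies on any cube of side $L$ by at most the factor $e^{C(\ell L+\zeta)n}\le e^{\varepsilon n}$. Group the bins into cells of width $L$, with counts $n'_l$. Conditioning on the cell of each $y_i$, we see that a given vector $(n_k)$ has probability at most

$$e^{\varepsilon n}(v/L)^{|N|}\prod_ln'_l!\Big/\prod_kn_k!. \tag{4.10}$$

On $\mathcal B$, we have $\sum_{i\in N}|y_i|\le Cn$. The bin numbers thus form a multiset of $|N|$ integers whose moduli sum to at most $Cn/v$. An integer $t$ has at most $e^{\pi\sqrt{2t/3}}$ partitions. Hence at most $e^{C\sqrt{n/v}}\le e^{\varepsilon n}$ vectors $(n_k)$ are possible.

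Merging all cells of zero $\xi$-probability leaves finitely many cells and does not decrease $\prod_ln'_l!$. Since $\xi$ has no atoms, on $\mathcal B$ each count differs from $|N|P\{\xi\in\text{cell}\}$ by an arbitrarily small multiple of $n$, provided that $\gamma$ is small. The entropy of these cell probabilities is at least $h(\xi)-\log L$. By Stirling's formula,

$$\prod_ln'_l!\le e^{\varepsilon n}|N|!\big(Le^{-h(\xi)}\big)^{|N|}.$$

This and (4.10) yield (4.9).

Combining (4.7)–(4.9), we find that regular orders with a given $F_0$ contribute at most

$$e^{C\varepsilon n}|N|!\big(\sigma e^{h(Z)-h(\xi)}\big)^{|N|}\le e^{nf(|N|/n)+C\varepsilon n}.$$

There are at most $e^{\varepsilon n}$ sets $F_0$ made of at most $\eta n$ intervals. Finally, $|N|$ is within $d$ of $j$ if $\lambda^*=\lambda$, and equals $n-d$ otherwise. ■

## V. The Threshold

From Lemma 4.1 we obtain our main result.

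*Theorem 5.1:* Let (2.2)–(2.5) hold. Then

$$D_n=\max(I_n-\log n!,\,0)+o(n),$$

that is,

$$D_n/n\to\max(\log(e/c),0),\qquad H_n/n\to\max(\log(c/e),0).$$

a) If $c<e$, the order $\rho$ produced by Algorithm 1 satisfies $|F(\rho)|/n\to1$ in probability.

b) If $c>e$, consider any rule which uses $O_n$ and full knowledge of the system to assign a presumed predecessor to each pair. The expected fraction of correct assignments tends to zero.

*Proof:* Let $\rho$ be produced by Algorithm 1, and put $\beta=1-|F(\rho)|/n$. Apply Lemma 4.1 to the true model.

The record read in the order $\rho$ has the same distribution as the true record. By Lemma C2, $\rho$ is therefore admissible with probability $1-O(1/n)$. By (4.1) and Markov's inequality, with probability $1-O(1/n)$ we also have $\mathcal N_j\le e^{nf(j/n)+2\varepsilon n}$ for all $j$.

The conditional entropy of $\rho$ given the true record equals $H_n$. To bound it, specify first $\beta$ and whether both the above events occur, and then $\rho$ itself. This gives

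$$H_n\le nEf(\beta)+2\varepsilon n+O(\log n).$$

Since $f(\beta)\le\beta\log(c/e)$ and $\varepsilon$ is arbitrary,

$$H_n/n\le E\beta\cdot\log(c/e)+o(1). \tag{5.1}$$

On the other hand, $H_n\ge0$, $D_n\ge0$, and (2.6) imply

$$H_n/n\ge\max(\log(c/e),0)-o(1). \tag{5.2}$$

The two limits follow. For $c<e$, inequalities (5.1) and (5.2) force $E\beta\to0$, which is a). For $c>e$, they force $E\beta\to1$.

Let $P_{ik}$ be the conditional probability, given $O_n$, that the $k$th pair of the sorted list immediately precedes the $i$th in time. For any rule $i\mapsto k(i)$, the Cauchy–Schwarz inequality gives

$$\Big(\frac1nE\sum_iP_{i,k(i)}\Big)^2\le\frac1nE\sum_{i,k}P_{ik}^2=1-E\beta.$$

This proves b). ■

For normal noise, restriction (2.5) can be dropped.

*Corollary 5.1:* Let (2.2) and (2.3) hold, let $Z$ be standard normal, and put

$$\sigma_n^*=\sqrt{e/2\pi}\;e^{h(\xi)}/n.$$

If $\limsup\sigma_n/\sigma_n^*<1$, all but $o_P(n)$ predecessors can be recovered when the system is known. If $\liminf\sigma_n/\sigma_n^*>1$, then conclusion b) holds and $D_n=o(n)$. In the latter case, the dynamic and the memoryless system can be coupled so that their ordered observations share all but $o_P(n)$ pairs.

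*Proof:* Adding independent normal noise to the outputs raises the noise level in both systems. It neither increases $D_n$ nor helps to find predecessors, so Theorem 5.1 applies by comparison.

By Marton's inequality [16], a distribution on $n$-tuples at divergence $D_n$ from a product measure can be coupled with it with at most $\sqrt{nD_n/2}$ differing coordinates on average. Apply this to the randomly permuted pairs. ■

## VI. Convergence Rate for an Unknown System

For the systems below, the same threshold is reached without knowledge of either subsystem.

*Theorem 6.1:* Let (2.3)–(2.5) hold with $d'=0$ and $c<e$. Let the input have a density on $[-1,1]$ bounded from above and away from zero. Let $(m,\lambda)$ satisfy (3.3), and let $m'$ have no zero. Then Algorithm 2 gives $|F(\hat\rho)|/n\to1$ in probability, and

$$\hat\lambda-\lambda=O_P(1/n),\qquad \hat m(U)-m(U)=O_P(1/n),$$

where $U$ is a new, independent input.

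*Proof:* The assumptions imply (2.2). Consider the element of the net nearest to the true system. Both distributions compared for it in the first step of the algorithm are within $O_P(n^{-1/4})$ of the true noise-free distribution. For the empirical one, this follows by using a grid of mesh $n^{-1/4}$ and the $d$-dependence of the pairs. That element is therefore retained with probability tending to one. For the true order, its residuals divided by $\sigma$ equal $Z_t+o(1)$ uniformly. By Lemma C2, the number $j$ in the second step tends to infinity in probability.

The class (3.3) is compact in $C^1\times\mathbb R^d$. Retained models thus approach, uniformly and in probability, the set of models having the true noise-free input-output distribution.

For a model in that set, regression shows that $\tilde m-m$ is constant, and hence zero. Comparing cumulants of the regression errors, we get $\sum_k\tilde\lambda_k^i=\sum_k\lambda_k^i$ whenever $i\ge2$ and the $i$th cumulant of $W$ is nonzero. This happens for infinitely many even $i$. Indeed, for an independent copy $W'$, the function $\log Ee^{t(W-W')}$ would otherwise be a polynomial of degree at least two, although it grows at most linearly. So $\tilde\lambda$ is a signed permutation of $\lambda$.

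Since $m'\ne0$, for every $\zeta>0$ all retained models are, with probability tending to one, $\zeta$-close to some signed permutation $\lambda^*$. Here $\chi=\tilde m\circ m^{-1}$, with $\chi(w)-w$ extended by constants.

Fix $\beta_0\in(0,1)$ and $\varepsilon<\beta_0\log(e/c)$. Sum (4.1) and (4.2) over the $e^{o(n)}$ models. With probability tending to one, there is no admissible order with $\lambda^*\ne\lambda$, and none with $|F(\rho)|\le(1-\beta_0)n$. Hence $|F(\hat\rho)|/n\to1$ and $\hat\lambda\to\lambda$ in probability.

Put $\lambda_0=\hat\lambda_0=1$ and $\psi_k=\lambda_km-\hat\lambda_k\hat m$. For all but $o_P(n)$ indexes $i$, the $d$ nearest predecessors are correct, and then

$$x_i-\sigma Z_i=\sum_{k=0}^d\psi_k(U_{i-k}).$$

By (3.2), the fraction of indexes at which this sum exceeds $t\sigma$ in modulus is at most $C/t^2+o_P(1)$. By Hoeffding's inequality, applied in each residue class modulo $d+1$, such fractions converge to the corresponding probabilities uniformly over the net. For new independent inputs $U'_0,\dots,U'_d$, we therefore have

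$$\sum_{k=0}^d\psi_k(U'_k)=O_P(\sigma). \tag{6.1}$$

Replace one input by an independent copy and subtract. This gives $\psi_k(U)-\psi_k(U')=O_P(\sigma)$ for every $k$. Since $\psi_k=(\lambda_k-\hat\lambda_k)m+\hat\lambda_k\psi_0$, we obtain $\hat\lambda_k-\lambda_k=O_P(\sigma)$. Now (6.1) reduces to

$$\psi_0(U)\sum_{k=0}^d\hat\lambda_k=O_P(\sigma).$$

By (2.3), $\sum_{k=0}^d\lambda_k\ne0$, and the theorem follows. ■

## VII. Example

Let the input be uniform on $[-1,1]$, let $Z$ be standard normal, and let

$$Y_t=U_t+\lambda_1U_{t-1}+\lambda_2U_{t-2}+\sigma Z_t,\qquad|\lambda_2|<|\lambda_1|.$$

The density of $\xi$ is a trapezoid, and $h(\xi)=\log|2\lambda_1|+|\lambda_2/2\lambda_1|$. For almost all coefficients, the threshold is

$$\sigma_n^*=\sqrt{2e/\pi}\;|\lambda_1|\,e^{|\lambda_2/2\lambda_1|}/n.$$

The restriction $d\ge2$ cannot be removed. Let $\lambda_2=0$, and take as the predecessor of pair $t$ the pair $k$ minimizing $|R_t-\lambda_1U_k|$. The choice is correct if no other input lies within $2\sigma|Z_t/\lambda_1|$ of $U_{t-1}$. For every finite $c$, this event has probability bounded away from zero, so conclusion b) fails.

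## VIII. Final Remarks

For the systems considered, the decorrelation observed in [7] is part of a stronger property. Ordering removes all but $o(n)$ nats of dependence for as long as the $\log n!$ nats available permit it. Beyond that point, almost all links between consecutive observations can be restored.

The equality $D_n=o(n)$ does not make the two systems indistinguishable. Under (2.5), the statistic $\sum_tR_t-\Lambda(1)\sum_tW_t$ is $O_P(1)$ for the dynamic system and of order $\sqrt n$ for the memoryless one. Nor do we prove a lower bound on the error of estimating $m$ above the threshold.

Both algorithms examine all orders, and we do not know whether the threshold can be reached in polynomial time. Piecewise constant characteristics and coefficients violating (2.3) are not covered.

## Appendix A. Small Singular Values

The use of integrality to control small eigenvalues goes back to Lück [14]. For nonintegral coefficients, see Thom [22] and Jaikin-Zapirain [12]. We prove directly the version that we need.

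Let $P$ be a nonzero polynomial in $D$ variables. Let $\mathfrak m(P)$ be the mean of $\log|P|$ on the unit torus, and let $\|P\|_1$ be the sum of the moduli of its coefficients. By Mahler [15],

$$\mathfrak m(P)\le\log\|P\|_1\le\mathfrak m(P)+D\deg P\,\log2. \tag{A.1}$$

For integer coefficients, $\mathfrak m(P)\ge0$. Put $t(P)=\deg P+\mathfrak m(P)$, and let $\mathfrak m_\delta(P)$ be the mean of $\log|P|$ on the torus with center $\theta$ and all radii $\delta$.

*Lemma A1:* Let $\theta\in\mathbb R^D$ have algebraically independent coordinates, and let $0<\alpha<1$. There is $\delta_0>0$ such that

$$\mathfrak m_\delta(P)\ge-\alpha\,t(P)\log(1/\delta)$$

for all $\delta\le\delta_0$ and all nonzero integer polynomials $P$.

*Proof:* We use induction on $D$, the case $D=0$ being obvious. Both sides are additive over products. We may thus assume that $P$ is irreducible and has degree $k\ge1$ in the last variable. Write $t=t(P)$, so that $k\le t$.

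Only finitely many $P$ have $t\le2/\alpha$. For them, subharmonicity gives $\mathfrak m_\delta(P)\ge\log|P(\theta)|>-\infty$, which suffices for small $\delta$.

Let $t>2/\alpha$, and suppose that the inequality fails. Expand $P=\sum_{j\le k}p_jy^j$, where $y$ is the last variable minus $\theta_D$. On the torus of radius $\delta$ in the other variables, (A.1) gives

$$|p_j|\le C^t,\qquad |p_j|\le C^t\delta^{\alpha t-j},$$

with $C$ depending only on $\theta$.

The resultant $Q$ of $P$ and $\partial P/\partial y$ is a nonzero integer polynomial in $D-1$ variables, and $t(Q)\le C_1tk$ with $C_1\ge1$ depending only on $D$. Translation of the last variable does not change it. In the Sylvester matrix, the column of $y^j$ contains only coefficients $p_i$ with $i\le j+1$. Hence at least

$$\min(2k-1,\lfloor\alpha t/2\rfloor)\ge\alpha k/4$$

columns have all entries bounded by $tC^t\delta^{\alpha t/2}$. Therefore,

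$$\mathfrak m_\delta(Q)\le C_2tk-(\alpha^2/8)\,tk\log(1/\delta).$$

For small $\delta$, this contradicts the induction hypothesis applied with $\alpha^2/(16C_1)$. ■

*Lemma A2:* Let (2.3) hold and let $\eta>0$. There is $\delta>0$ such that, for all $n$ and $\rho$, the matrix $M$ in (4.4) has at least $\operatorname{rank}M-\eta n$ singular values not smaller than $\delta$.

*Proof:* Write $\Lambda^*=b^*/a$ and put

$$B(\theta)=a(S)Ma(\Pi)=b(S)a(\Pi)-a(S)b^*(\Pi).$$

Since $a(S)$ and $a(\Pi)$ are invertible and have bounded norms, it suffices to prove the assertion for $B$.

This matrix is a sum of a bounded number of signed partial permutation matrices multiplied by monomials of degree at most two in $\theta$. Let $r$ be its rank, and take a nonzero minor of order $r$. It is an integer polynomial $P$ with $t(P)\le Cn$.

Suppose that fewer than $r-\eta n$ singular values reach $\delta$. On the torus of radius $\delta$, the matrix differs from $B(\theta)$ by at most $C\delta$ in norm. A minor of order $r$ does not exceed the product of the $r$ largest singular values. Hence $|P|\le C^n\delta^{\eta n}$ on the torus. For small $\delta$, this contradicts Lemma A1. ■

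## Appendix B. Orders and Ranks

Regular orders are defined in Step 1 of the proof of Lemma 4.1.

*Lemma B1:* Let (2.3) hold and let $\eta>0$. There exist $\eta'>0$ and $C$ such that, for large $n$ and every $r$, at most $C^nn^{r-\eta'n}$ irregular orders have $\operatorname{rank}M=r$.

*Proof:* Constants may depend on $\eta$ and $d$. Let $\lambda^*$ move lag $k$ to lag $\nu(k)$, with $\nu$ the identity if $\lambda^*=\lambda$. Identify indexes modulo $n$. Let $\pi(i)$ be the predecessor of $i$ in $\rho$, with $\pi(\rho(1))=\rho(n)$. Define the permutations

$$\omega_k(i)=\pi^{\nu(k)}(i)+k,\qquad k\le d.$$

By (2.3), the rank of $B(\theta)$ cannot increase when $\theta$ is replaced by another vector. Taking $a=1$ and $b=z^k$, we obtain $S^k\pm\Pi^{\nu(k)}$. Making both delays cyclic changes the rank of this matrix by at most $2d$. After that, a kernel vector is determined by one coordinate for each cycle of $\omega_k$. With cyc denoting the number of cycles,

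$$r\ge n-\operatorname{cyc}\omega_k-2d. \tag{B.1}$$

Let $\nu(k_1)=1$ and $\tau=\omega_{k_1}$. The permutation $\tau$ determines $\rho$ up to $n$ choices. Draw the arrows $i\to\tau(i)$ and delete one from each cycle. The remaining $u=n-\operatorname{cyc}\tau$ arrows determine $\tau$. So at most $2^nn^u$ permutations have a given $u$, and $u\le r+2d$.

Let $\Gamma$ be the multigraph formed by the remaining arrows and the circle edges $\{i-1,i\}$. Its degrees are at most four. Suppose that $\Gamma$ has $\lceil\eta'n\rceil$ vertex-disjoint circuits of bounded length. Each of them contains an arrow. That arrow can be specified by its tail and by the rest of the circuit, for which there are boundedly many choices. Hence at most $C^nn^{u-\eta'n}$ permutations are of this kind, as required. Orders with

$$r\ge u+\eta'n-2d \tag{B.2}$$

also satisfy the asserted bound. We show that every irregular order falls under one of these two cases.

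Put $\omega=\omega_k$, where $k=2$ if $\nu$ is the identity. Otherwise choose $k$ with $k\ne k_1\nu(k)$, which is possible since equality for all $k$ would imply $k_1=1$. One application of $\omega$ consists of $\nu(k)$ repetitions of an arrow followed by $k_1$ steps down the circle, and then $k$ steps up.

Replacing each deleted arrow by the rest of its $\tau$-cycle, we associate with every cycle $A$ of $\omega$ a closed walk in $\Gamma$. Discard $A$ if $|A|>K$, or if its walk needs the deleted arrow of a $\tau$-cycle longer than $K$. At most $(d+1)n/K$ cycles are discarded. We choose $K$ so that this is at most $\eta n/16$. The other walks have bounded length.

*Permuted lags.* Irregularity and (B.1) give $\operatorname{cyc}\omega\ge\eta n/8$. In the walk of $A$, the numbers of steps up and down differ by $|A|(k-k_1\nu(k))\ne0$. A closed walk in a forest traverses each edge equally often in both directions. Thus each of the walks contains a circuit.

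*Lags in place.* Now $\omega=\tau'\tau$, where $\tau'(i)=\tau(i-1)+1$. Let $f_2$ be the number of common fixed points of $\tau$ and $\tau'$.

Apart from at most two points, the fixed points of $\tau$ form $F(\rho)$. The number of intervals of $F(\rho)$ is therefore at most $\operatorname{cyc}\tau-f_2+O(1)$. By this and (B.1), an irregular order has

$$\operatorname{cyc}\tau-f_2\ge\eta n/2.$$

If (B.2) fails, then also $\operatorname{cyc}\omega\ge\operatorname{cyc}\tau-\eta'n$.

A cycle of $\omega$ which is invariant under $\tau$ is also invariant under $\tau'$. Call it *exceptional* if it is a single point, or if it contains at least three cycles of $\tau$ and $\tau'$ counted together. The two permutations have $2\operatorname{cyc}\tau$ cycles in all. So there are at most $f_2+\frac23(\operatorname{cyc}\tau-f_2)$ exceptional cycles. For $\eta'\le\eta/24$, at least $\eta n/8$ cycles of $\omega$ are not exceptional.

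Let $A$ be one of them that has not been discarded. Cancel the last step down against the first step up in each application of $\omega$. The walk then traverses $\{i-1,i\}$ once downward for each $i\in\tau(A)$, and once upward for each $i\in A$.

If $\tau(A)\ne A$, some edge is traversed exactly once, and the walk contains a circuit. If $\tau(A)=A$, then $2\le|A|\le K$, and both $A$ and $A-1$ are cycles of $\tau$. They are joined by at least two circle edges, which again gives a circuit of bounded length.

For either kind of $\nu$, at least $\eta n/16$ vertices thus lie within a bounded distance of a circuit of bounded length. Since degrees are bounded, a maximal vertex-disjoint family of such circuits has at least $\eta'n$ members, with $\eta'>0$ depending only on $\eta$ and $d$. ■

## Appendix C. Entropy and Typical Sequences

*Lemma C1:* Let $X$ have finite mean and finite entropy, and let $\varepsilon>0$. There is a Lipschitz function $g$ with $\int e^{-g}=1$ and $Eg(X)\le h(X)+\varepsilon$.

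*Proof:* Take compactly supported Lipschitz densities $p_i$ converging almost everywhere to the density of $X$. Put

$$e^{-g_i(x)}=(1-\alpha)p_i(x)+\alpha e^{-|x|}/2.$$

Each $g_i$ is Lipschitz, and $g_i(x)\le\log(2/\alpha)+|x|$. By Fatou's lemma, $\limsup_iEg_i(X)\le h(X)-\log(1-\alpha)$. Choose $\alpha$ small. ■

*Lemma C2:* Let (2.2)–(2.5) hold and fix $\gamma>0$. With probability $1-O(1/n)$, the sequences $(Z_t)$ and $(R_t)$ are $\gamma$-typical for $Z$ and $\xi$, respectively. This remains true after a uniform $o(1)$ perturbation of their terms. Moreover, for $\eta$ small enough, every sequence $z$ which is $\gamma$-typical for $X$ satisfies $\Delta_I(z;X)\le2\gamma n$ for all unions $I$ of at most $2\eta n$ intervals.

*Proof:* The sum over blocks in (3.2) is 1-Lipschitz in the $\ell^1$ norm. The expected $\ell^1$ distance between $(R_t)$ and the stationary version of $(\xi_t)$ is $O(1)$. For both sequences, the sum therefore has mean at most $\gamma n/2+O(1)$.

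By the Efron–Stein inequality, its variance is $O(n)$. The variances of $\sum_tZ_t^2$ and $\sum_t\xi_t^2$ are of the same order. Chebyshev's inequality gives the first two assertions.

The set $I$ consists of complete blocks and at most $4K\eta n$ other points. The quantity $\Delta_I$ is subadditive in $I$, and a single point contributes at most $|z_t|+E|X|$. By (3.2) and the Cauchy–Schwarz inequality, the other points contribute at most $C\sqrt{K\eta}\,n\le\gamma n$. ■

*Lemma C3:* Under (2.2)–(2.5), $h(\bar R)\to h(\xi)$.

*Proof:* With $g$ given by Lemma C1 for $\xi$,

$$h(\bar R)\le Eg(\bar R)\to Eg(\xi)\le h(\xi)+\varepsilon.$$

Conversely, concavity gives $h(\bar R)\ge n^{-1}\sum_th(R_t)$. Here $h(R_1)=O(\log n)$, and $h(R_t)\ge h(\xi_t)$ for $t\ge2$. Each such $\xi_t$ contains the independent summand $\lambda_1W_{t-1}$, with $\lambda_1\ne0$. Their densities are thus uniformly bounded, vanish outside a fixed interval, and converge in $L^1$ to the density of $\xi$. Hence $h(\xi_t)\to h(\xi)$. ■
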